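# On Universal Reliability and the Price of Model Selection in Interval Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An Interval Predictor Model (IPM) maps each input to an interval that should contain the output. Its reliability is called universal when the probability of a correct prediction has a distribution that does not depend on how the data are generated. Garatti, Campi and Carè proved this property for layers around one linear model fitted by the minimax criterion. We extend their theorem to IPMs that aggregate a countable family of arbitrary models, assuming i.i.d. data and no atoms in the conditional distribution of the output. Given $m$ models and a number $r$ of outliers, our intervals are never wider than the best layer that any of the models achieves after dropping its $r$ worst observations. With $N\ge k$ observations, the reliability is exactly $\mathrm{Beta}(N-k+1,k)$, where $k$ is the first integer above $2r+2\sqrt{r\ln m}+2\ln m$. For the worst family, this $k$ is optimal up to a constant factor. With bounded regressors and coefficients, matching the best $s$ out of $q$ regressors within a width tolerance $\delta>0$ therefore takes a $k$ that is logarithmic in $q$ and in $1/\delta$. We also prove that the tolerance is necessary: for deterministic rules with $\delta=0$, matching even the best single regressor can require $k=q+1$.

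**Key words:** Interval prediction, Tolerance regions, Model selection, Weighted majority, Minimax regression

## 1 Introduction

An Interval Predictor Model (IPM) answers each input $x\in\mathbb R^p$ with an interval $I(x)$ that is meant to contain the output $y\in\mathbb R$ [1]. It is built from observations $(x_t,y_t)$, $t=1,\dots,N$, and it is judged by how narrow its intervals are and by how often they are correct. We work in the usual setting.

**Assumption 1 (i.i.d. data)** *The observations are independent and share an unknown distribution $\mathbb P$.*

The *reliability* of $I$ is $\eta(I)=\mathbb P\{y\in I(x)\}$. For an IPM $\hat I$ built from data, $\eta(\hat I)$ is random. It is *universal* if its distribution does not depend on $\mathbb P$ within the class under consideration. The distributions that arise are

$$F_{N,k}(z)=\sum_{i=0}^{k-1}\binom Ni(1-z)^iz^{N-i},\qquad z\in[0,1]. \tag{1}$$

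This is the $\mathrm{Beta}(N-k+1,k)$ distribution function. We call $k$ its *order*. The mean probability of misprediction is $k/(N+1)$, so a low order is desirable.

Garatti, Campi and Carè [2] fit a linear model with $q$ regressors by minimizing the largest residual. Assuming a density and linearly independent regressors, they show that the $\ell$-th layer around this model has universal reliability of order $q+\ell$.

Their theorem has two limits. The centre of every layer is fixed by the most extreme observations, so one outlier can displace it arbitrarily. Also, the regressors must be chosen before the data are seen. For a choice made afterwards, [2] offers a union bound, and it lists as future work both the conservatism of that bound and the reduction of the number of regressors.

### 1.1 The results of this paper

We ask for an IPM that is as narrow as the best candidate in hindsight and whose reliability still has an exactly known distribution.

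Theorem 1 provides such IPMs, which we call *median layers*, whenever $y$ given $x$ has no atoms. The candidates form any countable family of models, and no convexity is needed. The main theorem of [2] is a special case. For $m$ candidates and $r$ outliers, any order

$$k>2r+2\sqrt{r\ln m}+2\ln m \tag{2}$$

not exceeding $N$ is achievable. For $r=0$, the order $\lfloor\log_2m\rfloor+1$ suffices. Proposition 1 shows that in general neither the logarithm nor the coefficient $2$ of $r$ can be improved.

Linear models are handled by discretization. Suppose that the regressors are bounded by $1$, that $\|\theta\|_1\le B$, and that a tolerance $\delta>0$ on the half-width is allowed. Then the best model with $s$ out of $q$ regressors is matched at an order of at most

$$\log_2\binom qs+s\log_2(1+2B/\delta)+1 .$$

Theorem 2 settles the case $\delta=0$ for deterministic rules, with the input coordinates as regressors. If a rule has universal reliability and is never wider than the best *one-regressor* layer, then its reliability is stochastically no better than that of order $q+1$. The layer of [2] on all $q$ regressors attains this bound. Thus the best order is exactly $q+1$ at zero tolerance, and $O(\log q)$ at any fixed positive tolerance.

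### 1.2 Discussion of related work

Exact laws of the form (1) hold for fully supported convex scenario programs [3]. For convex min-max problems, [4] gives the joint law over all levels. The cascade of [5] removes whole sets of support constraints. In minimax regression, $r+1$ rounds of it ensure that some layer is determined by none of $r$ outliers, at order $(q+1)(r+1)$. In (2) the costs of outliers and of model complexity essentially add instead of multiplying.

Calafiore [6] derives exact laws from an abstract property of the observations that determine a decision. That theory covers nonconvex rules, but it does not ask how few observations suffice for a prescribed width, which is our question.

The bounds of [7,8] apply to optimal discarding and to choices from a finite catalogue. They are one-sided and do not determine the distribution of the reliability. If only an upper bound on misprediction is wanted, they, or the union bound, may give a smaller number than ours.

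Split conformal prediction has an exact law for any model [9], but it calibrates on part of the data and gives no sure comparison of widths. The methods of [10,11] select among conformal sets and give coverage inequalities. The sources of our tools are named in Section 2.3.

### 1.3 Structure of the paper

Section 2 defines median layers. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in Appendix A.

## 2 Median layer IPMs

Let $g_1,g_2,\dots:\mathbb R^p\to\mathbb R$ be a finite or countable family of measurable models, with prior weights $\pi_i>0$ such that $\sum_i\pi_i\le1$. Let $\nu$ be a probability measure on $(0,1]$. Its role is to set how strongly a model is penalized for a large residual. We use the convention $0^0=1$.

In the *plain start*, put $k_0=0$ and $\hat I_0(x)=\mathbb R$. Give each model a counter $e_i=0$. For $k=1,\dots,N-k_0$, proceed as follows.

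1. Compute the weights
$$w_i=\pi_i\int b\,(1-b)^{e_i}(1+b)^{k-1-e_i}\,\nu(\mathrm db).$$
Let $\mu_k(x)$ be the weighted median of the $g_i(x)$, that is, the smallest $y$ with $\sum_{i:\,g_i(x)\le y}w_i\ge\frac12\sum_iw_i$. If all weights vanish, which cannot happen at $k=1$, put $\mu_k=\mu_{k-1}$.
2. Among the observations not yet set aside, find the one with the largest residual $|y_t-\mu_k(x_t)|$, breaking ties by index. Call this residual $h_k$ and set the observation aside.
3. Add $1$ to $e_i$ for every model whose residual at that observation is at least $h_k$.
4. Put $\hat I_k(x)=\hat I_{k-1}(x)\cap[\mu_k(x)-h_k,\ \mu_k(x)+h_k]$.

We call $\hat I_k$ the *$k$-th median layer*. It contains every observation that has not been set aside. Its width may vary with $x$, and $\hat I_k(x)$ may be empty for some $x$, which counts as a misprediction.

### 2.1 Starting from a minimax layer

Let $f(x)=[f_1(x)\cdots f_q(x)]^T$ be a vector of regressors. Let $\theta^*$ and $h^*$ be the solution and the value of

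$$\min_\theta\max_t|y_t-f(x_t)^T\theta| .$$

In the *minimax start* we put $k_0=q+1$ and $\hat I_0(x)=[f(x)^T\theta^*-h^*,\,f(x)^T\theta^*+h^*]$, and we set aside the $q+1$ observations on the boundary of this layer. For degenerate data, any fixed convention may be used. The models and their prior weights may now depend measurably on these $q+1$ observations, and hence on $\theta^*$. Steps 1–4 are unchanged.

With the single model $g_1=f^T\theta^*$, the IPM $\hat I_{\ell-1}$ is the $\ell$-th layer of [2].

### 2.2 Notation

We write $\eta_k=\eta(\hat I_k)$, and $|I(x)|$ for the length of an interval. For a model $g$ and $0\le r<N$, let $h^{(r)}(g)$ be the $(r+1)$-th largest of the $N$ residuals $|y_t-g(x_t)|$, counted with multiplicity. It is the half-width of the thinnest layer around $g$ that misses at most $r$ observations. Finally,

$$\Phi_k(r)=\int(1-b)^r(1+b)^{k-r}\,\nu(\mathrm db),\qquad 0\le r\le k .$$

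A *rule* is a deterministic map from ordered lists of $N$ observations to IPMs, such that the event $y\in\hat I(x)$ is jointly Borel in the data and in $(x,y)$. A rule need not be symmetric in the data.

### 2.3 Some remarks on the origin of the tools

Cutting off observations one at a time is Tukey's method of statistically equivalent blocks [12]. Fraser [13] and Kemperman [14] allowed each cut to depend on the earlier ones, and part (a) of Theorem 1 rests on their principle. The weights come from the halving and weighted majority algorithms [15,16], averaged over a learning rate as in [17]. Mistake bounds were turned into compression schemes in [18], and the worst observation is picked repeatedly in [19]. Our construction combines these ideas to obtain an exact law together with a sure bound on the width.

The proof of Theorem 2 runs the counting argument of [2] backwards, in the spirit of [20]. It uses Ramsey's theorem to make a rule depend only on orderings, as was done for thresholds in [21]. It also uses a linear-algebra argument of Seymour on two-colourings [22].

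## 3 The Universal Reliability of Median Layers

### 3.1 The distribution of $\eta_k$ and the width of $\hat I_k$

**Condition 1** *For almost every $x$, the conditional distribution of $y$ given $x$ has no atoms.*

**Condition 2** *$\mathbb P$ has a density, $N\ge q+1$, and for every $\theta\ne0$ the set $\{x:f(x)^T\theta=0\}$ has Lebesgue measure zero.*

Condition 2 collects the hypotheses of [2]. Condition 1 is weaker and allows, for example, discrete inputs.

**Theorem 1** *Let Assumption 1 hold. Assume Condition 1 for the plain start, or Condition 2 for the minimax start.*

*(a) Let $U_{(1)}>\dots>U_{(N)}$ be $N$ independent uniform variables on $[0,1]$ in decreasing order, and put $U_{(0)}=1$. Then $(\eta_0,\dots,\eta_{N-k_0})$ is distributed as $(U_{(k_0)},\dots,U_{(N)})$. In particular, for $1\le k_0+k\le N$,*

$$\mathbb P^N\{\eta_k\le z\}=F_{N,k_0+k}(z),$$

*whatever $\mathbb P$, the models, the prior weights and $\nu$ are.*

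*(b) For every data set, all $0\le r<k\le N-k_0$, and every model $g_i$ with $\pi_i\Phi_k(r)>1$,*

$$|\hat I_k(x)|\le 2h^{(r)}(g_i)\qquad\text{for all }x .$$

With the minimax start, the single model $f^T\theta^*$ and $k=\ell-1$, part (a) gives Theorem 1 of [2]. Part (b) is deterministic. The model and the $r$ observations that it ignores may therefore be chosen after the data are seen.

### 3.2 A-posteriori selection of models and outliers

**Corollary 1** *Let Assumption 1 and Condition 1 hold. Take $m$ models, $\pi_i=1/m$, and the plain start. Let $k\le N$, and suppose that either*

- *$r=0$, $k>\log_2m$, and $\nu$ is the unit mass at $1$; or*
- *$k$ satisfies (2), and $\nu$ is the unit mass at $1-2r/k$.*

*Then $\eta_k$ has distribution $F_{N,k}$, and $|\hat I_k(x)|\le2\min_ih^{(r)}(g_i)$ for all $x$.*

**Corollary 2** *Let $|f_j(x)|\le1$ for all $j$ and $x$, let $1\le s\le q$, and let $\delta>0$. Let $\Theta$ be the set of $\theta\in\mathbb R^q$ with $\|\theta\|_1\le B$ and at most $s$ nonzero entries. There is a family of $m\le\binom qs(1+2B/\delta)^s$ models for which, under the hypotheses of Corollary 1, $\eta_k$ has distribution $F_{N,k}$ and*

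$$|\hat I_k(x)|\le2\min_{\theta\in\Theta}h^{(r)}(f^T\theta)+2\delta\qquad\text{for all }x .$$

The discretization affects only the width, and the distribution of the reliability stays exact. The next result bounds from below the order needed in Corollary 1.

**Proposition 1** *Let $m\ge2$, $N\ge\lfloor\log_2m\rfloor$ and $0\le r<N$. There are $m$ models on $\mathbb R$ with the following property. Suppose that a rule satisfies $|\hat I(x)|\le2\min_ih^{(r)}(g_i)$ for all data and all $x$, and that its reliability has distribution $F_{N,k}$, $1\le k\le N$, for every $\mathbb P$ with a density. Then*

$$k\ge\max\{2r+2,\ \tfrac12\lfloor\log_2m\rfloor\}.$$

So (2) is optimal up to a constant factor, and the factor tends to $1$ as $r/\ln m\to\infty$.

### 3.3 The price of zero tolerance

A single linear model is fitted in [2] with no discretization. One may therefore hope to remove $\delta$ from Corollary 2 and keep an order of about $s\log q$. This is impossible already for $s=1$, $B=1$ and $r=0$.

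**Theorem 2** *Let $p=q\ge1$ and $N\ge q+1$, and let all observations lie in $[0,1]^{q+1}$. Consider a deterministic rule such that:*

*(i) for all data and all $x$,*
$$|\hat I(x)|\le2\min_{1\le j\le q}\ \min_{|\theta|\le1}\ \max_t|y_t-\theta x_t^{(j)}|;$$

*(ii) the distribution of $\eta(\hat I)$ is the same for every $\mathbb P$ with a density on $[0,1]^{q+1}$.*

*Then, for all such $\mathbb P$,*

$$\mathbb P^N\{\eta(\hat I)\le z\}\ge F_{N,q+1}(z),\qquad z\in[0,1].$$

*The minimax layer with regressors $f_j(x)=x^{(j)}$, $j=1,\dots,q$, satisfies (i) and (ii) and gives equality.*

The rule need not come from an optimization problem. Its distribution is not assumed to be a Beta distribution, and universality is required at one sample size only.

### 3.4 An example

Take $q=1000$ inputs and an output, all in $[0,1]$, and $N=2000$. We wish to match the best model $\theta x^{(j)}$ with $|\theta|\le1$. For $\delta=10^{-3}$, a grid of $1000$ values of $\theta$ suffices, so $m=10^6$.

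| Half-width to be matched | Order | Mean misprediction |
|---|---|---|
| Best model, $\delta=0$ (Theorem 2) | at least $1001$ | at least $0.500$ |
| Best model, $\delta=10^{-3}$ | $20$ | $20/2001\approx0.010$ |
| Best model with $10$ outliers, $\delta=10^{-3}$ | $59$ | $59/2001\approx0.029$ |

The last row uses Theorem 1 with $\nu$ the unit mass at $2/3$, for which $\Phi_{59}(10)=3^{-10}(5/3)^{49}>10^6$.

### 3.5 A-posteriori selection of $k$

The number of outliers need not be known in advance. If $\nu$ is uniform and $r\le k/2$, then

$$\Phi_k(r)=2^{k+1}\int_0^{1/2}u^r(1-u)^{k-r}\,\mathrm du\ \ge\ \frac{2^k}{(k+1)\binom kr},$$

because the integral over $[0,\frac12]$ is at least half of the integral over $[0,1]$. One run thus matches $h^{(r)}(g_i)$ for all $i$, $k$ and $r\le k/2$ such that $\pi_i2^k>(k+1)\binom kr$.

By Theorem 1(a), the probability that all the $\eta_k$ lie in prescribed intervals is a known quantity, with no union bound. On that event, the corresponding interval is valid for whichever $k$ the user picks after inspecting the widths.

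## 4 Conclusions

Universal reliability is compatible with matching, in hindsight, the best of finitely many models and the best set of outliers. The required order is logarithmic in the number of models and grows by about two per outlier. For bounded sparse linear models this holds up to any positive tolerance, while at zero tolerance a deterministic rule may have to pay for every regressor.

Two questions remain open. The weighted medians require a pass over all the candidates, so efficient versions for large $s$ would be useful. We also do not know whether Theorem 2 extends to arbitrary randomized rules.

## A Proofs

### A.1 Proof of Theorem 1

**Part (a).** Let $\mathcal F_k$ be generated by the indices and values of the observations set aside at each step up to step $k$. It determines $\hat I_k$ and $\mu_{k+1}$. We prove the following statement by induction.

$(\ast)$ Almost surely $\eta_k>0$, and given $\mathcal F_k$ the remaining observations are independent with distribution $\mathbb P(\,\cdot\mid y\in\hat I_k(x))$.

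For the plain start, $(\ast)$ is trivial at $k=0$, and $\eta_0=1$.

For the minimax start we use these facts from [2, Proposition 1, Theorem 1 and Appendix A.2]. Under Condition 2, for any sample of at least $q+1$ observations, almost surely the minimax solution is unique, exactly $q+1$ observations lie on the boundary of the layer, and these alone give the same layer. Moreover, $\eta_0$ has distribution $F_{N,q+1}$, which is that of $U_{(q+1)}$.

Fix a set $S$ of $q+1$ indices. If $S$ is the boundary set, all other observations lie in the layer fitted on $S$. Conversely, if they all lie in that layer, then it is optimal for the whole sample and $S$ is its boundary set. So, up to a null set, the event that $S$ is selected says exactly that each other observation falls in a set determined by the observations in $S$. Fubini's theorem gives $(\ast)$ at $k=0$.

Now assume $(\ast)$ at $k$, put $n=N-k_0-k\ge1$, and condition on $\mathcal F_k$. The $n$ remaining residuals from $\mu_{k+1}$ are i.i.d., and their distribution function $H$ is continuous by Condition 1. A given observation is selected precisely when the other $n-1$ have smaller residuals, up to a null set. Conditioning on its index and value therefore gives $(\ast)$ at $k+1$. Also,

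$$\eta_{k+1}/\eta_k=H(h_{k+1})$$

is distributed as the maximum of $n$ independent uniform variables, independently of $\mathcal F_k$. The ratio $U_{(k_0+k+1)}/U_{(k_0+k)}$ has this same distribution, independently of $U_{(0)},\dots,U_{(k_0+k)}$. Hence the two sequences have the same joint distribution.

**Part (b).** Let $W_k=\sum_i\pi_i\Phi_k(e_i)$, with the counters taken after step $k$. Then $W_0\le1$.

At step $k$, the integrand of the $i$-th term is multiplied by $1-b$ if $e_i$ increases and by $1+b$ otherwise. The term therefore changes by $-w_i$ or by $+w_i$, respectively. Note that $\sum_iw_i\le W_{k-1}$.

Let $(x,y)$ be the observation set aside. If $y\ge\mu_k(x)$, every model with $g_i(x)\le\mu_k(x)$ has residual at least $h_k$. If $y<\mu_k(x)$, the same holds for every model with $g_i(x)\ge\mu_k(x)$. In both cases the counters that increase carry at least half of the weight. Thus $W_k\le W_{k-1}\le1$.

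Suppose that $\pi_i\Phi_k(r)>1$. Since $\Phi_k$ is nonincreasing and $\pi_i\Phi_k(e_i)\le W_k\le1$, we have $e_i\ge r+1$. So $g_i$ has residual at least $\min_{j\le k}h_j$ at $r+1$ distinct observations, and

$$|\hat I_k(x)|\le2\min_{j\le k}h_j\le2h^{(r)}(g_i).\qquad\square$$

### A.2 Proofs of Corollaries 1 and 2

For Corollary 1 we must check that $\Phi_k(r)>m$. In the first case, $\Phi_k(0)=2^k>m$. In the second, with $b=1-2r/k$,

$$\ln\Phi_k(r)=\frac k2\big[(1-b)\ln(1-b)+(1+b)\ln(1+b)\big]\ge\frac{kb^2}2=\frac{(k-2r)^2}{2k}.$$

The right side exceeds $\ln m$ when $k-2r>\ln m+\sqrt{\ln^2m+4r\ln m}$, and this follows from (2).

For Corollary 2, take for each set of $s$ coordinates a maximal $\delta$-separated subset of the $\ell_1$-ball of radius $B$ in those coordinates. It is a $\delta$-net, and by comparing volumes it has at most $(1+2B/\delta)^s$ points. Replacing $\theta\in\Theta$ by a nearest net point changes every residual, and hence $h^{(r)}$, by at most $\delta$. Apply Corollary 1 to the net. $\square$

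### A.3 A counting identity and the proof of Proposition 1

**Lemma 1** *Suppose that the reliability of a rule has the same distribution for all $\mathbb P$ with a density on a box $\mathcal Z$, possibly unbounded. Let $\beta_j$ be its $j$-th moment, and let $n\ge N$. For Lebesgue-almost every choice of $n$ points of $\mathcal Z$, the fraction of ordered $N$-tuples of distinct points whose IPM contains the other $n-N$ points equals $\beta_{n-N}$.*

**Proof.** The fraction is a bounded symmetric function $A$ of the $n$ points, and $\int A\,\mathrm d\mathbb P^n=\beta_{n-N}$ by Fubini's theorem. Take bounded boxes $Z_1,\dots,Z_n\subseteq\mathcal Z$ of positive volume and numbers $a_i>0$. Choosing $\mathbb P$ proportional to $\sum_ia_i\mathrm{Leb}|_{Z_i}$ gives

$$\int(A-\beta_{n-N})\,\mathrm d\Big(\sum_ia_i\mathrm{Leb}|_{Z_i}\Big)^n=0 .$$

The left side is a polynomial in the $a_i$, so all its coefficients vanish. The coefficient of $a_1\cdots a_n$ is $n!\int_{Z_1\times\dots\times Z_n}(A-\beta_{n-N})$. Since the boxes are arbitrary, $A=\beta_{n-N}$ almost everywhere. $\square$

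**Proof of Proposition 1.** Put $d=\lfloor\log_2m\rfloor$. For $\omega\in\{0,1\}^d$, let $g_\omega$ equal $\omega_i$ on $[i,i+1)$, $i=1,\dots,d$, and $0$ elsewhere. Repeat some models to reach $m$. Let $\mathbb U_{i,a}$ be uniform on $[i,i+1)\times[a-\frac18,a+\frac18]$, for $a\in\{0,1\}$. If some model has $h^{(r)}\le\frac18$, each predicted interval has length at most $\frac14$ and meets at most one of the two output bands.

First take $\mathbb P=(1-2\epsilon)\mathbb U_{0,0}+\epsilon\mathbb U_{1,0}+\epsilon\mathbb U_{1,1}$. If at most $2r+1$ inputs fall in $[1,2)$, one of the two bands receives at most $r$ of these observations. Some model then has $h^{(r)}\le\frac18$, and so $\eta\le1-\epsilon$. Hence $\mathbb P^N\{\eta>1-\epsilon\}=O(\epsilon^{2r+2})$. By (1), this probability is asymptotic to $\binom Nk\epsilon^k$ as $\epsilon\to0$. Therefore $k\ge2r+2$.

Next draw $\omega$ uniformly. Draw one point from each $\mathbb U_{i,\omega_i}$, $i=1,\dots,d$, and $N+1-d$ points from $\mathbb U_{0,0}$. By Lemma 1, almost surely a fraction $k/(N+1)$ of the ordered $N$-tuples miss the omitted point. When point $i\le d$ is omitted, its input and the training data are independent of $\omega_i$, and the interval meets at most one band. That point is thus missed with probability at least $\frac12$. Taking expectations gives $k\ge d/2$. $\square$

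### A.4 Proof of Theorem 2

The minimax layer satisfies (i) because it minimizes over a larger set of models. It satisfies (ii) and gives equality by [2, Theorem 1].

For the lower bound, we first replace the rule by one that sees only orderings. We then show that a low order would select boundedly many small subsets of every finite set. Finally, we construct sets for which no such selection exists.

#### Reduction to orderings

A *labelled point* $c$ has entries $c_1,\dots,c_q\in\mathbb R$ and a label $\lambda(c)\in\{-1,+1\}$. We use the following terms.

- A finite set of labelled points is *generic* if no two of them share an entry in any coordinate.
- Two generic tuples have the same *type* if their labels agree and they are ordered alike in each coordinate.
- The entries of a generic set cut each axis into open *gaps*. A product of gaps is a *cell*.
- A generic set is *separated* if, in some coordinate, all its points with label $-1$ lie below all its points with label $+1$.

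An *ordinal rule* decides whether an ordered $N$-tuple $S$ *accepts* a further labelled point $c$, using only the type of the generic tuple $(S,c)$. There are finitely many ordinal rules. Let $\beta_j$ be the moments of the distribution in (ii).

**Lemma 2** *There is an ordinal rule with these properties.*

*(R1) In every generic set of $n\ge N$ points, the fraction of ordered $N$-tuples that accept all the other points is $\beta_{n-N}$.*

*(R2) A separated tuple never accepts both labels in one cell.*

**Proof.** Let $X\subset(\frac12,1)$ be finite. Represent the point with entries $u\in X^q$ and label $\lambda$ by the observation $(u,\frac{1+\lambda}2)$.

Suppose that a generic $N$-tuple is separated in coordinate $j$. Choose a separating threshold $\tau\in(\frac12,1)\setminus X$ and put $\theta=1/(2\tau)\in(\frac12,1)$. Then $\theta u_j\in(0,\frac12)$ for label $-1$, and $\theta u_j\in(\frac12,1)$ for label $+1$. All residuals are below $\frac12$. There are finitely many tuples, so all these residuals are at most $\frac12-4\epsilon$ for some $\epsilon>0$.

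Now perturb the observations by independent uniform draws. For each $u$, draw $x_u\in[0,1]^q$ within sup-distance $\epsilon$ of $u$, and draw $y_{u,-1}\in[0,\epsilon]$ and $y_{u,+1}\in[1-\epsilon,1]$. Represent the labelled point by $(x_u,y_{u,\lambda})$.

By (i), a separated tuple gives intervals of length at most $1-4\epsilon$. Its interval at $x_u$ cannot contain both $y_{u,-1}$ and $y_{u,+1}$. The observations representing a generic set have a joint density. We may therefore fix a draw for which the identity of Lemma 1 holds on every generic set.

The product Ramsey theorem [23, Section 5.1] states the following. Fix $n_1\ge N+1$ and a number of colours, and let $|X|$ be large enough. For any colouring of the lists $(A_1,\dots,A_q)$ of $(N+1)$-subsets of $X$, there are $n_1$-subsets $X_1,\dots,X_q$ of $X$ such that all lists with $A_j\subseteq X_j$ have one colour.

Each list carries exactly one $(N+1)$-tuple of each type whose $j$-th entries form $A_j$ for all $j$. Colour the list by recording, for each type, whether the IPM of the first $N$ points contains the last. The number of colours does not depend on $X$.

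The common colour on $X_1,\dots,X_q$ is an ordinal rule. It satisfies (R2). It also satisfies (R1) for $n\le n_1$, because every type of that size occurs in $X_1\times\dots\times X_q$. Some ordinal rule arises for infinitely many $n_1$, and this rule satisfies (R1) for all $n$. $\square$

#### Reduction to small subsets

A *chain* is a generic set whose labels are all $-1$ and whose order is the same in all coordinates. An $N$-tuple from a chain cuts it into $N+1$ stretches, possibly empty. Each of the $N!$ relative orders of the tuple accepts a fixed collection of stretches, say $\gamma$ of them.

Place the points of a chain at independent uniform positions in $[0,1]$. The relative order of the first $N$ points is independent of their spacings, and a sum of $\gamma$ spacings has distribution $F_{N,N+1-\gamma}$. Here order $0$ means the unit mass at $1$, and order $N+1$ the unit mass at $0$. By (R1), the $\beta_j$ are the moments of the average of these $N!$ distributions. Moments determine a distribution on $[0,1]$, so this average is the distribution in (ii).

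Let $k$ be the smallest order in the average. Since $F_{N,k}(z)$ increases with $k$, it is enough to prove $k\ge q+1$. **Assume from now on that $k\le q$.**

The $j$-th moment of $F_{N,k}$ is $\binom Nk/\binom{N+j}k$. Hence $\beta_j\sim\beta j^{-k}$ as $j\to\infty$, for some $\beta>0$.

**Lemma 3** *There are a constant $K$ and, for every generic set $M$, a family of subsets of $M$ called cores, with these properties.*

*(C1) $M$ has at least one and at most $K$ cores, each with at most $q$ points.*

*(C2) Let $C$ be a core of $M$, and let a subset $C'$ of a generic set $M'$ have the same type as $C$ under some bijection. Suppose that, for every $c\in M'\setminus C'$, the cell of $C$ corresponding to that of $c$ contains a point of $M$ with label $\lambda(c)$. Then $C'$ is a core of $M'$.*

*(C3) If a core of $M$ is separated, none of its cells contains points of $M$ with both labels.*

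**Proof.** Add to $M$ a chain of $L>N$ points that lies below $M$ in every coordinate. The *pattern* of an ordered $N$-tuple records which points of $M$ occupy which positions, together with the relative order of the chain points in the other positions. The set of patterns does not depend on $L$.

Let $C$ be the set of points of $M$ in a pattern. The pattern determines which labels are accepted in each cell of $C$, for points above the chain. It also determines the number $\gamma\le N-|C|+1$ of accepted stretches of the chain. Both are unchanged when $C$ is replaced by a set of the same type.

Call a pattern *covering* if it accepts all of $M\setminus C$. A tuple with a covering pattern accepts all other points exactly when the $L-N+|C|$ unused chain points lie in the accepted stretches. There are no such tuples if $\gamma=0$. Otherwise their number is

$$\binom{L-N+|C|+\gamma-1}{\gamma-1}\sim\frac{L^{\gamma-1}}{(\gamma-1)!}\qquad(L\to\infty).$$

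By (R1), the total over all covering patterns is asymptotic to $\beta L^{N-k}$. So no covering pattern has $\gamma>N-k+1$, and exactly $K:=\beta(N-k)!>0$ of them have $\gamma=N-k+1$.

Define the cores to be the sets $C$ of these patterns. They satisfy $|C|\le k\le q$, which gives (C1). Replacing $C$ by $C'$ in the pattern gives (C2). Adding chain points to a separated set keeps it separated, and it does not split the points of $M$ in a cell. Thus (R2) gives (C3). $\square$

#### Test sets

Choose an even integer $v\ge2$ with $q(2/3)^v<1$, and put $\psi(t)=(2t/3)^v$. Let $\mathbb Q_n$ be the following distribution of a labelled point. The label $\lambda$ is uniform, and given $\lambda$ the entries are independent with density $n^{-\psi(t-\lambda)}/Z_n$. The normalizing constant $Z_n$ is a constant times $(\ln n)^{-1/v}$, so $Z_n=n^{o(1)}$.

For a generic set $P\cup\{c\}$ with $c\notin P$, define

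$$\rho_j(c|P)=\min\big(\{1\}\cup\{|c_j-c'_j|:c'\in P\}\big),$$

$$D_n(c|P)=\sum_{j=1}^q\big[\psi(c_j-\lambda(c))-\log_n\rho_j(c|P)\big].$$

The quantity $D_n$ is nonnegative and nondecreasing in $P$. It is large when $c$ lies far in the tails of $\mathbb Q_n$ or has entries close to those of $P$.

**Lemma 4** *There are numbers $\epsilon_n\to0$ and, for large $n$, generic sets $M_n$ with these properties.*

*(T1) For every open box $R$ and label $\lambda$ with $\mathbb Q_n(R\times\{\lambda\})\ge(\ln n)^2/n$, the box contains a point of $M_n$ with label $\lambda$.*

*(T2) For all $l\le q$ and all distinct $c^1,\dots,c^l\in M_n$,*
$$\sum_{i=1}^lD_n(c^i|\{c^1,\dots,c^{i-1}\})\le l+\epsilon_n .$$

**Proof.** Draw $n$ independent points from $\mathbb Q_n$. They are almost surely generic.

Labelled boxes have finite VC dimension $d$. By the $\epsilon$-net theorem [24], the probability that the sample misses some labelled box of mass at least $\epsilon$ is at most $2(2en/d)^d2^{-\epsilon n/2}$, provided $n\ge\max(d,8/\epsilon)$. This tends to zero for $\epsilon=(\ln n)^2/n$.

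For (T2), fix $\alpha\in(0,1)$ and let $|P|\le q$. Given the label of $c$, the expectation of $n^{\alpha D_n(c|P)}$ is a product of $q$ factors. For $n\ge3$, each factor satisfies

$$\frac1{Z_n}\int n^{-(1-\alpha)\psi(t-\lambda)}\rho_j^{-\alpha}\,\mathrm dt\le\frac1{Z_n}\Big(\int e^{-(1-\alpha)\psi(t)}\,\mathrm dt+\frac{2q}{1-\alpha}\Big)=n^{o(1)},$$

uniformly in $P$. Condition successively on the points of a tuple, apply Markov's inequality, and sum over at most $n^l$ tuples. The probability that some sum in (T2) exceeds $l+\epsilon$ is then at most $n^{l-\alpha(l+\epsilon)+o(1)}$. For fixed $\epsilon>0$, this tends to zero if $\alpha>q/(q+\epsilon)$. Letting $\epsilon_n$ decrease slowly enough completes the proof. $\square$

#### Main argument

Choose a core $C$ of each $M_n$ and number its points. We suppress the dependence on $n$. Pass to a subsequence along which:

- the size of $C$ and its labels are constant;
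- each entry $c_j$ converges to a limit $\bar c_j$;
- for all $P\subset C$ and $c,c'\in C\setminus P$, $D_n(c|P)$ converges to a limit $D(c|P)$, and $|c_j-c'_j|/\rho_j(c|P)$ converges in $[0,\infty]$ for each $j$.

This is possible because (T2) bounds the entries and the values $D_n$. With $l=1$, (T2) gives $\psi(\bar c_j-\lambda(c))\le1$, that is, $|\bar c_j-\lambda(c)|\le\frac32$. In particular,

$$\bar c_j\le\tfrac12\ \text{ if }\lambda(c)=-1,\qquad\bar c_j\ge-\tfrac12\ \text{ if }\lambda(c)=+1. \tag{A.1}$$

Put $a_{cj}=\operatorname{sign}(\bar c_j-\lambda(c))\in\{-1,0,1\}$. For $P\subseteq C$ we use three terms.

- $P$ is *tight* if it has an ordering $c^1,\dots,c^l$ with $\sum_iD(c^i|\{c^1,\dots,c^{i-1}\})\ge l$. The empty set is tight.
- A point $c\in C\setminus P$ is *critical* if $D(c|P)=1$.
- A coordinate $j$ is *clean* for $P$ if $a_{cj}=0$ for all $c\in P$.

If $P$ is tight, then (T2) gives $D(c|P)\le1$ for every $c\in C\setminus P$. Since $D$ is nondecreasing in $P$, adding any set of critical points to a tight set keeps it tight.

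Say that $\sigma\in\{-1,+1\}^q$ *balances* $c$ if the numbers $a_{cj}\sigma_j$, over the clean coordinates $j$, include both $+1$ and $-1$.

**Lemma 5** *If $P\ne C$ is tight, no $\sigma$ balances all critical points. In particular, a critical point exists.*

**Proof.** Suppose that $\sigma$ does. We shall construct a set with more than $K$ cores.

*Blocks.* Fix a coordinate $j$. Call $c,c'\in C\setminus P$ equivalent if $|c_j-c'_j|/\rho_j(c|P)\to0$. Since $\rho_j$ is $1$-Lipschitz in the entry, this implies $\rho_j(c'|P)/\rho_j(c|P)\to1$. The relation is therefore an equivalence, and we call its classes *blocks*.

Write $\rho=\rho_j(c|P)$. The entries in the block of $c$ lie within $o(\rho)$ of $c_j$. For large $n$, all other entries of $C$ are at distance at least $\kappa\rho$ from $c_j$, for a constant $\kappa>0$. So each block consists of consecutive entries of $C$, with one gap just above it and one just below it.

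*Mass of the adjacent gaps.* Take $\zeta_n\to0$, with $\zeta_n\ge1/\ln n$, such that the block lies within $\zeta_n\rho$ of $c_j$. Each adjacent gap contains the points on its side at distance between $\zeta_n\rho$ and $2\zeta_n\rho$ from $c_j$. Given the label $\lambda(c)$, the probability of the gap is therefore at least

$$n^{-\psi(\bar c_j-\lambda(c))+o(1)}\,\rho_j(c|P). \tag{A.2}$$

Suppose further that $j$ is clean and $a_{cj}\ne0$. Then $\bar c_j\notin\{-1,+1\}$ by (A.1), while the $j$-th entries of $P$ tend to $\pm1$. Hence $\rho$ stays bounded away from zero. The gap in the direction $-a_{cj}$, which points towards $\lambda(c)$, then contains a fixed interval on which $\psi(t-\lambda(c))\le\psi(\bar c_j-\lambda(c))-\kappa'$, for a constant $\kappa'>0$. For this gap, (A.2) improves by a factor $n^{\kappa'}$.

*Occupied cells.* For $c\in C\setminus P$, let $R^\pm(c)$ be the cell whose $j$-th side is the gap adjacent to the block of $c$ in the direction $\pm\sigma_j$. By (A.2),

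$$\mathbb Q_n\big(R^\pm(c)\times\{\lambda(c)\}\big)\ge n^{-D(c|P)+o(1)}.$$

If $c$ is not critical, then $D(c|P)<1$. If $c$ is critical, it is balanced, so each of the two cells gains a factor $n^{\kappa'}$ in some coordinate. By (T1), for large $n$ both $R^+(c)$ and $R^-(c)$ contain a point of $M_n$ with label $\lambda(c)$. Fix an $n$ for which this holds for all $c\in C\setminus P$.

*Many cores.* Let $T>K$. Form a generic set $M'$ consisting of $P$ and $T$ copies $c^{(1)},\dots,c^{(T)}$ of each $c\in C\setminus P$, with unchanged labels. To order coordinate $j$, start from the order of $C$ and replace each block by $T$ consecutive copies of it. List the copies by increasing index if $\sigma_j=+1$, and by decreasing index otherwise.

Each set $C^{(i)}=P\cup\{c^{(i)}:c\in C\setminus P\}$ has the type of $C$. Relative to $C^{(i)}$, the point $c^{(i')}$ lies in the cell corresponding to $R^+(c)$ if $i'>i$, and to $R^-(c)$ if $i'<i$. By (C2), all the $C^{(i)}$ are cores of $M'$. They are distinct because $P\ne C$, and this contradicts (C1). $\square$

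**Lemma 6** *$C$ is separated for all large $n$ in the subsequence.*

**Proof.** Let $P\ne C$ be tight. By Lemma 5, there is an inclusion-minimal set $G$ of critical points that no single $\sigma$ balances, and $G$ is nonempty. Let $J$ be the set of clean coordinates $j$ such that $a_{cj}\ne0$ for some $c\in G$.

We claim that every real matrix $A$ with sign pattern $(a_{cj})_{c\in G,\,j\in J}$ has linearly independent columns. Suppose instead that $A\xi=0$ with $\xi\ne0$. Let $G'$ be the set of rows that vanish on the support of $\xi$. No column is zero, so $G'\ne G$, and by minimality some $\sigma$ balances $G'$.

On the support of $\xi$, replace $\sigma_j$ by $\operatorname{sign}\xi_j$. The rows in $G'$ stay balanced. In any other row, the sum $\sum_jA_{cj}\xi_j=0$ has a nonzero term and hence terms of both signs, so that row is balanced too. This contradicts the choice of $G$ and proves the claim. In particular, $|J|\le|G|$.

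Replace $P$ by $P\cup G$. The new set is tight, and exactly the coordinates in $J$ stop being clean. Start from $P=\emptyset$ and repeat until $P=C$.

If some coordinate is still clean at the end, every entry in it tends to its label, and $C$ is separated. Otherwise, summing over the rounds gives

$$q=\sum|J|\le\sum|G|=|C|\le q .$$

The sign pattern of the last round is then square, and every matrix with that pattern is nonsingular. If every column contained both signs, we could choose magnitudes that make every column sum to zero, and the matrix would be singular. So some column $j$ lacks one of the signs.

Coordinate $j$ was clean before the last round. Hence either $a_{cj}\le0$ for all $c\in C$, or $a_{cj}\ge0$ for all $c\in C$.

- In the first case, points with label $-1$ have $\bar c_j\le-1$, and points with label $+1$ have $\bar c_j\ge-\frac12$ by (A.1).
- In the second case, points with label $+1$ have $\bar c_j\ge1$, and points with label $-1$ have $\bar c_j\le\frac12$ by (A.1).

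In both cases $C$ is separated for large $n$. $\square$

We can now finish. Since $q\psi(\pm1)<1$, there is a closed interval $V$ near $0$, of positive length, that contains none of the limits $\bar c_j$ and on which $q\psi(t\pm1)<1$. For large $n$, the cube $V^q$ lies in one cell of $C$. With either label, its $\mathbb Q_n$-probability is at least $n^{-1+\kappa''}$ for a constant $\kappa''>0$. By (T1), that cell contains points of $M_n$ with both labels. In view of Lemma 6, this contradicts (C3). Therefore $k\ge q+1$. $\square$
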